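# Approximate Upward Max-Min Fairness in Polylogarithmically Many Iterations

Claude

*Autonomous unpublished manuscript*

Suppose that several commodities share a network, and each may split its traffic among a given list of paths. *Upward Max-Min Fairness* asks that every path contain an edge saturated by commodities no larger than the owner of the path. Danna et al. proved that their Iterative Exhaustive Waterfill algorithm converges to such a flow, but gave no rate.

We give an algorithm that meets this condition on every path, up to a factor $1\pm\epsilon$ in the loads and the flow values, after $O(\epsilon^{-4}\log^5(NU/\epsilon))$ iterations of nearly linear cost. Here $N$ is the total length of the listed paths and $U$ is the largest ratio between two capacities. The algorithm solves no linear program and can be distributed. Its smallest flow value is at least $1-2\epsilon$ times the optimum, and as $\epsilon\to0$ its outputs converge to an exactly upward max-min fair flow. Either one of the two errors can be removed using $\mathrm{poly}(N/\epsilon)$ arithmetic operations.

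We also show that the improvement is exponential. Started from uniform splits, Iterative Exhaustive Waterfill can need $2^{\Omega(k)}$ iterations to reach accuracy $1/100$ on a network with $k$ commodities, paths of bounded length, and integer capacities $O(k)$.

Additional Key Words and Phrases: Max-min fairness, multicommodity flow, waterfill, convergence rate, distributed algorithms

## 1. INTRODUCTION

A network operator has to divide the capacity of its links among competing commodities. The usual standard is max-min fairness, under which the sorted vector of flow values is lexicographically largest. With one path per commodity, the classical Waterfill algorithm finds this allocation. With several paths per commodity, the resulting *Global Max-Min Fair* (GMMF) flow is computed by linear programming [Nace and Pióro 2008].

Danna et al. [2017] proposed a relaxation that keeps the bottleneck structure of the single path case. A flow is *Upward Max-Min Fair* (UMMF) if every path of every commodity stays blocked when all strictly larger commodities are removed. Their main theorem states that the *Iterative Exhaustive Waterfill* (IEWF) algorithm converges to a UMMF flow. The theorem concerns only the limit, and the limit may be far less efficient than a GMMF flow. This leaves two questions:

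1. How long does IEWF take to become approximately fair?
2. Is there a simple local algorithm that is fast on every network and has a better limit?

We show that IEWF takes exponential time in the worst case, and we answer the second question positively.

### 1.1. Our Contribution

We assume throughout that the paths are listed explicitly, as they are when one runs IEWF. Let $N$ be their total length, $k$ the number of commodities, and $U$ the largest ratio between two capacities. Let $\mathrm{OPT}$ be the smallest flow value in a GMMF flow.

*1.1.1. Fast Convergence.* Call a feasible flow *$\epsilon$-UMMF* if every path contains an edge that is loaded to at least $1-\epsilon$ of its capacity and is used only by commodities at most $1+\epsilon$ times as large as the owner of the path. Our *Fill-and-Level* algorithm computes such a flow in

$$O\big(\epsilon^{-4}\log^5(NU/\epsilon)\big)$$

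iterations, each of which is a nearly linear pass over the paths (Theorem 3.1). A distributed version takes $\mathrm{poly}(\epsilon^{-1},\log(NU))$ rounds. To our knowledge, no polynomial convergence bound was known for a waterfilling or local algorithm for UMMF on general multipath networks.

*1.1.2. A Better Limit.* The limit of IEWF can fall short of $\mathrm{OPT}$ by an arbitrarily large factor. Our flow gives every commodity at least $(1-2\epsilon)\mathrm{OPT}$. This follows from a property that we call *group fairness*: up to the same two errors, no set of commodities can raise its smallest value by rerouting. As $\epsilon\to0$, the outputs converge to a single flow that is exactly UMMF and exactly group fair (Theorem 3.7).

*1.1.3. Removing One Error.* With $\mathrm{poly}(N/\epsilon)$ operations, independent of the capacities, we can make the bottleneck edges exactly saturated. Alternatively, we can compute a flow that is exactly UMMF for capacities reduced by at most an $\epsilon$ fraction (Theorem 4.1).

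We do not remove both errors at once in polynomial time, and we do not approximate the whole GMMF vector. The errors are measured in the fairness condition, not as a distance to an exact solution.

*1.1.4. The Rate of IEWF.* Suppose that the initial splits are positive and that paths have at most $D$ edges. Then all but $O(N^3UD^{k}/\epsilon^2)$ iterates of IEWF satisfy a weak form of $\epsilon$-UMMF (Theorem 5.1). The exponential dependence on $k$ is necessary. There are networks with $D=O(1)$ and $N,U=O(k)$ on which, from uniform splits, none of the first $2^{\Omega(k)}$ iterates satisfies this weak form with $\epsilon=1/100$ (Theorem 5.2). Fill-and-Level needs $O(\log^5k)$ iterations on these networks.

### 1.2. Related Work

The closest successor of IEWF is the Adaptive Waterfiller of Namyar et al. [2024]. They prove that if it converges, then it reaches a "bandwidth-bottlenecked" allocation, which is essentially a UMMF flow. Our lower bound applies to this algorithm too, when it uses exact waterfilling. Their Geometric Binner relies on a linear program.

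Allalouf and Shavitt [2008] approximate a different relaxation by repeated concurrent flow computations. Abernethy et al. [2024] prove asymptotic convergence of multiplicative weights to the lexicographic maximum of a polytope. Bothra et al. [2026] apply ADMM to $\alpha$-fair objectives with growing $\alpha$.

Fast algorithms are known in special cases. Awerbuch and Shavitt [1998] treat one path per commodity, with rates restricted to powers of $1+\epsilon$. Christiansen et al. [2024] compute locally fair fractional orientations in polylogarithmically many rounds. This corresponds to the case in which each path is a single unit edge, shared by two commodities.

Marašević et al. [2016] and Diakonikolas et al. [2020] give distributed algorithms for $\alpha$-fair packing with one variable per user. Their convergence theorems bound the error in the objective. For large $\alpha$ the smallest commodities dominate the objective, so a moderate relative error does not control the larger ones.

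Several of our ingredients are known. The potential combines $\alpha$-fair utilities [Mo and Walrand 2000], link penalties [Kelly et al. 1998], and a concave aggregation of path rates of the kind used by Voice [2007]. Such aggregation also yields geometric convergence in Fisher markets [Zhang 2011]. Multiplicative updates driven by prices appear in Awerbuch and Khandekar [2009], and our separable upper bound is the device behind iterative scaling [Darroch and Ratcliff 1972]. What we add is that a monotone filling step makes the next update contract at a rate that does not depend on the very different weights of the commodities.

## 2. APPROXIMATE UPWARD MAX-MIN FAIR FLOW

The input is a directed graph with capacities $c(e)$ and, for each commodity $1\le j\le k$, a nonempty list $P_j$ of simple paths from its source to its destination. Let $P$ be the disjoint union of the lists, and let $N=\sum_{p\in P}|p|$. We discard edges that lie on no path, so $N$ bounds the numbers of edges, paths, and commodities. We scale the capacities so that $1\le c(e)\le U$.

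A flow $F$ assigns $f(p)\ge0$ to each $p\in P$. We write $v_j(F)=\sum_{p\in P_j}f(p)$ for the *value* of commodity $j$ and $F(e)=\sum_{p\ni e}f(p)$ for the load of $e$. The flow is *feasible* if $F(e)\le c(e)$ for all $e$. A commodity *uses* $e$ if it sends positive flow through $e$.

*Definition 2.1 ($\epsilon$-UMMF).* A feasible flow $F$ is *$\epsilon$-UMMF* if for every $j$ and $p\in P_j$ there is an edge $e\in p$, called a *bottleneck* of $p$, such that

1. $F(e)\ge(1-\epsilon)c(e)$, and
2. every commodity $i$ that uses $e$ has $v_i(F)\le(1+\epsilon)v_j(F)$.

It is *weakly $\epsilon$-UMMF* if for every $j$ and $p\in P_j$, some $e\in p$ carries at least $(1-\epsilon)c(e)$ flow of commodities with value at most $(1+\epsilon)v_j(F)$.

For $\epsilon=0$ both notions coincide with UMMF [Danna et al. 2017, Claim 2.2]. Our algorithm achieves the stronger notion, and our lower bound holds for the weaker one.

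*Definition 2.2 (Group fairness).* A feasible flow $F$ is *$\epsilon$-group fair* if the following holds for every nonempty set $J$ of commodities. Whenever a flow $F'$ agrees with $F$ on the commodities outside $J$ and satisfies $F'(e)\le\max\{F(e),(1-\epsilon)c(e)\}$ for all $e$, we have

$$\min_{j\in J}v_j(F')\le(1+\epsilon)\min_{j\in J}v_j(F).$$

A GMMF flow is $0$-group fair, since a violating $F'$ would be lexicographically better. Taking $J$ to be all commodities and $F'$ to be a GMMF flow scaled by $1-\epsilon$, we see that every $\epsilon$-group fair flow satisfies

$$\min_jv_j(F)\ge\frac{1-\epsilon}{1+\epsilon}\,\mathrm{OPT}\ge(1-2\epsilon)\,\mathrm{OPT}.\tag{1}$$

IEWF has no such guarantee, as a variant of Figure 1(b) of Danna et al. shows. Take one commodity and $n$ unit edges, with all other edges of large capacity. Let $n$ short paths each cross a different unit edge, and let $n$ long paths each cross all of them. The uniform splits are a fixed point of IEWF with value $2n/(n+1)$, whereas $\mathrm{OPT}=n$.

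We count arithmetic operations, including $\exp$ and $\ln$, at unit cost. Section 3.6 bounds the precision needed.

## 3. THE FILL-AND-LEVEL ALGORITHM

### 3.1. Overview

Each edge charges a price that grows steeply with its load. Each commodity makes a bid for each of its paths. The bid falls steeply with the value of the commodity and slowly with the flow on the path.

Suppose that every bid equals the price of its path. Then the most expensive edge of a path is almost full, and a noticeably larger commodity cannot afford to send much through it. This edge is the required bottleneck.

This balanced state minimizes a convex potential. The difficulty is that large commodities have exponentially small weight in the potential, so we need exponentially small error. We obtain it by proving that each iteration removes a fixed fraction of the remaining error.

### 3.2. The Algorithm

Given $0<\epsilon\le1$, set

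$$\eta=\frac{\epsilon}{20},\qquad Z=\frac{NU}{\eta},\qquad L=\ln Z,\qquad\alpha=\Big\lceil\frac L\eta\Big\rceil,$$

$$\sigma=\frac1\alpha,\qquad\rho=1-\sigma,\qquad\beta=2\alpha^2,\qquad\kappa=\alpha+\beta.$$

Note that $Z\ge20N$, $\alpha\ge60$, and $Z^\sigma\le\mathrm e^\eta$.

The algorithm keeps a rate $x_p>0$ for each path. For an edge $e$ and a commodity $j$, define

$$\ell_e=\frac1{c(e)}\sum_{p\ni e}x_p,\qquad y_e=\frac{\ell_e^{\beta-1}}{c(e)},\qquad V_j=\Big(\sum_{p\in P_j}x_p^\rho\Big)^{1/\rho}.$$

The *price*, the *bid*, and the *pressure* of a path $p\in P_j$ are

$$\pi_p=\sum_{e\in p}y_e,\qquad d_p=V_j^{-\alpha-\rho}x_p^{-\sigma},\qquad u_p=\ln\frac{d_p}{\pi_p}.$$

A *raise* chooses a nonempty set of paths, each with $u_p\ge\sigma/2$, and multiplies their rates by $\mathrm e^{\sigma/(2\kappa)}$.

We start with $x_p=1/N$ for all $p$ and run $T=\lceil54\alpha^4L\rceil$ iterations of the following two steps.

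**Fill.** Perform raises, in any order, until $u_p\le\sigma$ for all $p$.

**Level.** Simultaneously multiply every $x_p$ by $\exp(\max\{u_p,-\sigma\}/\kappa)$.

The output $F$ has $f(p)=\mathrm e^{-\eta}x_p$ if $x_p\ge2Z^{-2}$, and $f(p)=0$ otherwise.

**THEOREM 3.1.** *Fill-and-Level outputs a flow that is $\epsilon$-UMMF and $\epsilon$-group fair. It takes $O(\epsilon^{-4}L^5)$ iterations, each implementable with $O(N\log(L/\epsilon))$ operations, where $L=\ln(20NU/\epsilon)$. It can also be run in $O(\epsilon^{-7}L^8)$ distributed rounds.*

### 3.3. Convergence of Fill-and-Level

We use the potential

$$\Phi(x)=\frac1\beta\sum_e\ell_e^\beta+\frac1\alpha\sum_jV_j^{-\alpha},\qquad\text{for which}\qquad\frac{\partial\Phi}{\partial x_p}=\pi_p-d_p.$$

Its sublevel sets in the closed nonnegative orthant are compact, so it has a minimizer $x^*$. Every $x^*_p$ is positive: increasing a zero coordinate to a small $s$ lowers the second sum by $\Omega(s^\rho)$ and increases the first by only $O(s)$. Hence all pressures vanish at $x^*$. We call $\Phi(x)-\Phi(x^*)$ the *gap* of $x$.

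Let $\Phi_0=2N^{\alpha+1}/\alpha$. The initial potential is at most $N/\beta+N^{\alpha+1}/\alpha\le0.6\,\Phi_0$.

**LEMMA 3.2.** *If $\Phi(x)\le\Phi_0$, then for all $e$ and $j$,*

$$\ell_e\le\mathrm e^\eta\qquad\text{and}\qquad\frac1{2N}\le v_j(x)\le V_j\le\mathrm e^\eta v_j(x)\le Z.$$

PROOF. We have $\ell_e^\beta\le4\alpha N^{\alpha+1}\le Z^{2\alpha}$, so $\ell_e\le Z^\sigma\le\mathrm e^\eta$. It follows that $\mathrm e^\eta v_j(x)\le\mathrm e^{2\eta}NU\le Z$.

Concavity of $s\mapsto s^\rho$ gives $v_j(x)\le V_j\le N^{1/(\alpha-1)}v_j(x)$. The last factor is at most $\mathrm e^\eta$, because $(\alpha-1)\eta\ge L-\eta\ge\ln N$.

Finally, $V_j^{-\alpha}\le2N^{\alpha+1}\le ZN^\alpha$. Thus $V_j\ge\mathrm e^{-\eta}/N$ and $v_j(x)\ge\mathrm e^{-2\eta}/N\ge1/(2N)$. $\square$

Next we bound a change of $\Phi$ from both sides by sums with one term per path.

**LEMMA 3.3.** *Let $x'_p=r_px_p$ with $r_p>0$. Evaluate $a_p=x_p\pi_p$ and $u_p$ at $x$. Then*

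$$\Phi(x')-\Phi(x)\le\sum_pa_p\Big[\frac{r_p^\beta-1}\beta+\mathrm e^{u_p}\frac{r_p^{-\alpha}-1}\alpha\Big],\tag{2}$$

$$\Phi(x)-\Phi(x')\le\sum_pa_p\Big[\mathrm e^{u_p}\frac{r_p^\rho-1}\rho-(r_p-1)\Big].\tag{3}$$

PROOF. The term $\ell_e^\beta$ is multiplied by $s^\beta$, where $s$ is the average of $r_p$ over $p\ni e$ with weights $\theta_p=x_py_e/\ell_e^\beta$. These weights sum to $1$. The tangent at $1$ and Jensen's inequality give

$$\beta\sum_{p\ni e}\theta_p(r_p-1)\le s^\beta-1\le\sum_{p\ni e}\theta_p(r_p^\beta-1).$$

The term $V_j^{-\alpha}$ is multiplied by $s^{-\alpha/\rho}$, where now $s$ is the average of $r_p^\rho$ over $p\in P_j$ with weights $\theta_p=(x_p/V_j)^\rho=x_pd_pV_j^\alpha$. In the same way,

$$-\frac\alpha\rho\sum_{p\in P_j}\theta_p(r_p^\rho-1)\le s^{-\alpha/\rho}-1\le\sum_{p\in P_j}\theta_p(r_p^{-\alpha}-1).$$

Multiply the two chains by $\ell_e^\beta/\beta$ and $V_j^{-\alpha}/\alpha$, respectively. Summing over $e$ and $j$ and using $x_pd_p=a_p\mathrm e^{u_p}$ gives the lemma. $\square$

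We need two properties of the pressures. First, $\pi_p$ and $V_j$ are nondecreasing in all rates, so

$$x'\ge x\quad\Longrightarrow\quad u_p(x')\le u_p(x)-\sigma\ln(x'_p/x_p).\tag{4}$$

Second, multiplying all rates by $\mathrm e^s$ subtracts exactly $\kappa s$ from every pressure. Together with (4), this gives

$$|u_p(x')-u_p(x)|\le\kappa\max_q|\ln(x'_q/x_q)|.\tag{5}$$

**LEMMA 3.4.** *Fill terminates, and no raise increases $\Phi$.*

PROOF. By (4), a raise increases no pressure, and it lowers the pressure of each raised path by at least $\sigma^2/(2\kappa)$. So each path is raised finitely often.

By (5), the raised paths have nonnegative pressure on the whole segment from the old rates to the new ones. Their partial derivatives $\pi_p-d_p$ are therefore nonpositive on this segment. $\square$

The following lemma is the key step. Without an upper bound on $u_p$, the bracket in (3) can be exponentially large in $\alpha u_p$. The purpose of Fill is to exclude this.

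**LEMMA 3.5.** *If $u_p\le\sigma$ for all $p$, then Level multiplies the gap by at most $1-1/(18\alpha^3)$.*

PROOF. For $u\le\sigma$, put $\bar u=\max\{u,-\sigma\}$ and

$$g(u)=\int_0^{\bar u}(\mathrm e^u-\mathrm e^t)\,dt.$$

The integrand has the sign of $\bar u$ throughout the range of integration, so $g(u)\ge0$. We compare both the progress and the gap with $G=\sum_pa_pg(u_p)$.

For $r=\mathrm e^{\bar u/\kappa}$, the bracket in (2) equals

$$-\frac1\kappa\int_0^{\bar u}\mathrm e^{-\alpha t/\kappa}(\mathrm e^u-\mathrm e^t)\,dt.$$

Since $|t|\le\sigma$, we have $\mathrm e^{-\alpha t/\kappa}\ge1/2$. Hence Level decreases $\Phi$ by at least $G/(2\kappa)$.

For $r=\mathrm e^{\alpha s}$, the bracket in (3) equals

$$\alpha\int_0^s\mathrm e^{\rho\alpha t}(\mathrm e^u-\mathrm e^t)\,dt,$$

which is largest at $s=u$. We claim that this maximum is at most $3\alpha g(u)$.

*Case 1: $|u|\le\sigma$.* Then $\bar u=u$, and $\mathrm e^{\rho\alpha t}\le3$ on the range of integration.

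*Case 2: $u<-\sigma$.* Let $\psi(t)=\max\{\mathrm e^t-\mathrm e^u,0\}$, which is nondecreasing. Cutting the negative axis into intervals of length $\sigma$, we get

$$\int_{-\infty}^0\mathrm e^{\rho\alpha t}\psi(t)\,dt\le\sum_{i\ge0}\mathrm e^{-\rho i}\int_{-\sigma}^0\psi(t)\,dt\le3g(u).$$

This proves the claim. Applying (3) with $x'=x^*$ shows that the gap is at most $3\alpha G$. So Level removes at least a fraction $1/(6\alpha\kappa)\ge1/(18\alpha^3)$ of the gap. $\square$

By Lemmas 3.4 and 3.5, the potential never exceeds $\Phi_0$, and the final rates satisfy

$$\Phi(x)-\Phi(x^*)\le\Phi_0\,\mathrm e^{-T/(18\alpha^3)}\le\Phi_0Z^{-3\alpha}.\tag{6}$$

**COROLLARY 3.6.** *The final rates satisfy $|x_p-x_p^*|\le Z^{-2}$ for every $p$.*

PROOF. Apply (3) at $x^*$, where all pressures are zero. With $\varphi(r)=r-1-(r^\rho-1)/\rho\ge0$, it gives

$$\Phi(x)-\Phi(x^*)\ge\sum_j\sum_{p\in P_j}V_j(x^*)^{-\alpha-\rho}(x_p^*)^\rho\,\varphi(x_p/x_p^*).\tag{7}$$

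As a function of $x_p$, the term of $p$ vanishes at $x_p^*$ together with its derivative. Its second derivative is $\sigma V_j(x^*)^{-\alpha-\rho}x_p^{-1-\sigma}$. By Lemma 3.2, this is at least $\sigma Z^{-\alpha-2}$ between $x^*_p$ and the final rate. Therefore

$$(x_p-x_p^*)^2\le2\alpha Z^{\alpha+2}\Phi_0Z^{-3\alpha}=4N^{\alpha+1}Z^{2-2\alpha}\le Z^{-4}.\qquad\square$$

### 3.4. The Output Is Fair

We now prove the fairness claims of Theorem 3.1. In this section, $\ell_e$, $y_e$, $\pi_p$, and $V_j$ are evaluated at $x^*$, and $w_j=V_j^{-\alpha-1}$.

The output $F$ is feasible by Lemma 3.2. Corollary 3.6 gives

$$\sum_p|\mathrm e^\eta f(p)-x_p^*|\le3NZ^{-2}\le\frac\eta{6N}.\tag{8}$$

Since $v_j(x^*)\ge1/(2N)$, the number $\mathrm e^\eta v_j(F)$ is within a factor $1\pm\eta/3$ of $v_j(x^*)$. Using Lemma 3.2 again,

$$\mathrm e^{-3\eta}V_j\le v_j(F)\le V_j.\tag{9}$$

For $p\in P_j$ we have $\pi_p=d_p=w_j(V_j/x_p^*)^\sigma$ and $x_p^*\le V_j\le Z$. If $f(p)>0$, then also $x_p^*\ge Z^{-2}$. Hence

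$$\pi_p\ge w_j\ \text{ always},\qquad\pi_p\le\mathrm e^{3\eta}w_j\ \text{ if }f(p)>0.\tag{10}$$

Call $e$ *heavy* if $\ell_e>\mathrm e^{-\eta}$, and *light* otherwise. By (8), a heavy edge has

$$F(e)\ge\mathrm e^{-\eta}(\mathrm e^{-\eta}-\eta/6)\,c(e)\ge(1-\epsilon)c(e).$$

A light edge has $y_e\le\mathrm e^{-\eta(\beta-1)}\le Z^{-(\beta-1)/\alpha}\le Z^{-\alpha-4}$.

*$F$ is $\epsilon$-UMMF.* Let $p\in P_j$, and let $e\in p$ maximize $y_e$. Then $y_e\ge w_j/N\ge Z^{-\alpha-2}$, so $e$ is heavy. Suppose that commodity $i$ sends positive flow on a path $q\ni e$. By (10),

$$w_j/N\le y_e\le\pi_q\le\mathrm e^{3\eta}w_i.$$

Thus $(V_i/V_j)^{\alpha+1}\le Z$, and so $V_i\le\mathrm e^\eta V_j$. By (9), $v_i(F)\le\mathrm e^{4\eta}v_j(F)\le(1+\epsilon)v_j(F)$. Hence $e$ is a bottleneck of $p$.

*$F$ is $\epsilon$-group fair.* Let $J$ and $F'$ be as in Definition 2.2, and let $P_J$ be the set of paths of $J$. Put $V=\min_{j\in J}V_j$ and $W=\sum_{j\in J}w_j$, so that $V^{-\alpha}\le VW$.

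On a heavy edge $F'(e)\le F(e)$, so $J$ sends no more through it in $F'$ than in $F$. The sum of $y_eF'(e)$ over the light edges is at most $NUZ^{-\alpha-4}\le\eta V^{-\alpha}$. With (9) and (10), this gives

$$\sum_{j\in J}w_jv_j(F')\le\sum_{p\in P_J}\pi_pf'(p)\le\sum_{p\in P_J}\pi_pf(p)+\eta VW\le\mathrm e^{3\eta}\sum_{j\in J}w_jV_j+\eta VW.$$

In the last sum, the commodities with $V_j\le\mathrm e^\eta V$ contribute at most $\mathrm e^\eta VW$. Each of the others contributes $V_j^{-\alpha}\le V^{-\alpha}/Z$, so together they contribute at most $\eta VW$. Dividing by $W$ and using (9), we conclude that

$$\min_{j\in J}v_j(F')\le\big(\mathrm e^{3\eta}(\mathrm e^\eta+\eta)+\eta\big)V\le\mathrm e^{6\eta}V\le\mathrm e^{9\eta}\min_{j\in J}v_j(F).$$

Since $\mathrm e^{9\eta}\le1+\epsilon$, the claim follows.

### 3.5. The Limit of Fill-and-Level

Let $F^\epsilon$ be the output for accuracy $\epsilon$, with any choice of raises.

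**THEOREM 3.7.** *As $\epsilon\to0$, the flows $F^\epsilon$ converge to a flow $F^0$ that is UMMF and $0$-group fair. In particular, the smallest value in $F^0$ is $\mathrm{OPT}$.*

PROOF. For a fixed network, $\Phi$ depends only on $\alpha$, and it is defined for every real $\alpha\ge2$. Its minimizer $x^*(\alpha)$ is unique by (7), since $\varphi(r)>0$ for $r\ne1$. Each coordinate of $x^*(\alpha)$ is thus a function of $\alpha$ that is first-order definable in the real field with exponentiation.

This structure is o-minimal [Wilkie 1996], and a function of one variable definable in an o-minimal structure is eventually monotone [van den Dries 1998, Chapter 3]. Along the values of $\alpha$ used by the algorithm, the coordinates are at most $\mathrm e^\eta U\le2U$. Hence $x^*(\alpha)$ has a limit $F^0$, and $F^\epsilon\to F^0$ by (8). The limit is feasible.

Fix $p\in P_j$. Some edge $e$ is a bottleneck of $p$ for a sequence of accuracies tending to $0$, so $e$ is saturated in $F^0$. A commodity $i$ that uses $e$ in $F^0$ also uses it in $F^\epsilon$ for all small $\epsilon$, so $v_i(F^0)\le v_j(F^0)$. Thus $F^0$ is UMMF.

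Now let $F'$ be feasible and agree with $F^0$ outside $J$, and fix $0<\theta<1$. Combine $(1-\theta)F'$ on $J$ with $F^\epsilon$ outside $J$. If $J$ does not use $e$ in $F'$, the combined load is at most $F^\epsilon(e)$. Otherwise it is at most $(1-\epsilon)c(e)$ for all small $\epsilon$. Applying $\epsilon$-group fairness, and letting first $\epsilon$ and then $\theta$ tend to $0$, proves that $F^0$ is $0$-group fair. $\square$

### 3.6. Implementation

It remains to prove the cost bounds of Theorem 3.1. In the first Fill, a rate grows from $1/N$ to at most $Z$, so a path is raised at most $4\alpha\kappa L$ times. Each later Fill starts with all pressures at most $2\sigma$, by (5). By (4), it raises a path at most $4\alpha\kappa$ times.

*Sequential implementation.* Visit each path once, and raise it until its pressure is at most $3\sigma/4$. By (4), later raises do not undo this. We find the number of raises by binary search, with $O(\log\alpha)$ probes. If we maintain the loads and the sums $V_j^\rho$, a probe costs $O(|p|)$ operations. Level costs $O(N)$, so an iteration costs $O(N\log\alpha)$.

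*Distributed implementation.* Assume that $N$, $U$, and $\epsilon$ are known to all. In one *round*, each edge learns its load and each source learns the prices of its paths. The source can then compute its pressures. During Fill, all paths with pressure above $3\sigma/4$ are raised together. A path that stops never restarts, so the bounds above on the number of raises also bound the rounds of each Fill. The sources can therefore follow a fixed schedule, of total length $O(\alpha\kappa(L+T))=O(\alpha^7L)$. This completes the proof of Theorem 3.1. $\square$

*Remark.* Numbers of $O(\alpha L)$ bits suffice. Store $\ln(Nx_p)$ as a multiple of a unit $\nu\in[Z^{-5\alpha}/2,Z^{-5\alpha}]$ that divides $\sigma/(2\kappa)$. Raises are then exact, and the comparison with $3\sigma/4$ tolerates an error of $\sigma/4$. Rounding the result of Level to within $\nu$ multiplies $\Phi$ by at most $\mathrm e^{\beta\nu}$. The initial potential is at most $0.6\,\Phi_0$ and $T\beta\nu\le Z^{-4\alpha}$, so both $\Phi\le\Phi_0$ and (6) remain true.

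## 4. EXACT SATURATION AND EXACT COMPARISONS

Definition 2.1 relaxes both the saturation of a bottleneck and the comparison of values. We now show that either relaxation is enough on its own.

**THEOREM 4.1.** *For $0<\epsilon\le1$, each of the following can be computed with $\mathrm{poly}(N/\epsilon)$ operations, independent of $U$.*

(a) *A feasible flow $F$ in which every $p\in P_j$ contains a saturated edge used only by commodities of value at most $(1+\epsilon)v_j(F)$.*

(b) *Capacities $c'$ with $(1-\epsilon)c\le c'\le c$, and a flow that is exactly UMMF for $c'$.*

*In both cases every commodity receives at least $(1-\epsilon)\mathrm{OPT}$.*

PROOF. Given a flow, sort the commodities by value and cut the list wherever the ratio of consecutive values exceeds $1+\delta$. We call the pieces *$\delta$-clusters*.

(a) Let $\delta=\epsilon/(32N^3)$. We work in at most $k$ stages, each of which fixes the flows of some commodities. At the start of a stage, let $A$ be the set of unfixed commodities and $r$ the residual capacities. Let $\mu$ be the largest value that all of $A$ can receive simultaneously within $r$; we will maintain $\mu>0$. The number

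$$b=\min_{j\in A}\max_{p\in P_j}\min_{e\in p}r(e)$$

satisfies $b/N\le\mu\le Nb$.

Temporarily delete the edges with $r(e)<\delta b/N^2$, together with their paths, and cap the other capacities at $4N^2b$. The deletion lowers the optimum by at most $\delta b/N\le\delta\mu$. The cap does not lower it, since a flow with all values at most $\mu$ has loads at most $N^2b$. The capacity ratio is now at most $4N^4/\delta$.

Run Fill-and-Level on this instance with accuracy $\delta$. Let $H$ be the result, $t$ its smallest value, and $K$ its lowest $\delta$-cluster. By (1), $(1-3\delta)\mu\le t\le\mu$. The values in $K$ are at most $(1+\delta)^Nt\le(1+2N\delta)t\le2t$.

A bottleneck of a path of $K$ is used only by $K$, so its load is at most $2Nt\le2N^2b$. Hence it was not capped, and its unused capacity is at most $4N\delta t$. A deleted edge also has $r(e)\le4N\delta t$.

Keep only the flows of $K$, and restore the capacities $r$. Visit all paths of $K$, including the deleted ones, and increase each until it contains a saturated edge. Each path gains at most $4N\delta t$. Fix the resulting flows of $K$. Their values lie in $[t,(1+6N^2\delta)t]$.

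Adding back the flows of $A\setminus K$ from $H$ would overload the edges by at most $4N^2\delta t$ in total. Cancelling at most this much flow of $A\setminus K$ restores feasibility. So the next stage has optimum at least $(1-4N^2\delta)t>0$, and its smallest value is at least $(1-7N^2\delta)t$. Consequently, the smallest value in every later stage is at least $(1-7N^3\delta)t\ge(1-\epsilon/4)t$.

When commodity $j$ is fixed, each of its paths contains a saturated edge, which no later commodity can use. Every commodity fixed so far has value at most

$$\frac{1+6N^2\delta}{1-\epsilon/4}\,v_j(F)\le(1+\epsilon)v_j(F).$$

Finally, the first stage has $\mu=\mathrm{OPT}$, so all values are at least $(1-\epsilon/4)(1-3\delta)\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}$.

(b) Apply (a) with accuracy $\delta=\epsilon/k$, and mark the edge that it provides on each path. Scale every commodity down to the smallest value in its $\delta$-cluster. Each scaling factor is at least $(1+\delta)^{-k}\ge1-\epsilon$, and the overall smallest value does not change. Let $c'(e)$ be the new load if $e$ is marked, and $c(e)$ otherwise.

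A commodity that uses the marked edge of $p\in P_j$ lies in the cluster of $j$ or in a lower one. So its new value is at most that of $j$, and the new flow is UMMF for $c'$. $\square$

## 5. THE RATE OF ITERATIVE EXHAUSTIVE WATERFILL

We recall IEWF for positive splits. Each commodity has a probability distribution on its paths, called its *splits*. An iteration starts from the zero flow. Each commodity grows at unit speed and divides its growth among its open paths in proportion to their splits. A path closes when one of its edges saturates. Once all paths are closed, the normalized path flows become the next splits, which are again positive.

### 5.1. An Upper Bound

The first half of the following proof is a compact form of the charging argument of Danna et al. [2017, Theorems 3.1 and 4.6]. The second half turns it into a rate.

**THEOREM 5.1.** *Let $0<\epsilon\le1$. Suppose that the initial splits are positive and that every path has at most $D$ edges. Then at most $1+12N^3UD^{k-1}/\epsilon^2$ iterates of IEWF fail to be weakly $\epsilon$-UMMF.*

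PROOF. Let $g$ and $f$ be the path flows of two consecutive iterates, with value vectors $v^-$ and $v$. Put $r_p=f(p)/g(p)$ and $z_j=\sum_{p\in P_j}\min\{f(p),g(p)\}$. The open paths of a commodity always carry a common multiple of $g$. Hence $p\in P_j$ closes at time

$$\tau(p)=\sum_{q\in P_j}\min\{r_p,r_q\}\,g(q).\tag{11}$$

Fix a time $\theta$. The edges saturated by time $\theta$ carry at least as much in $f$ as in $g$. Each path closed by time $\theta$ contains between $1$ and $D$ of these edges, and the other paths contain none. So the total decrease on the closed paths is at most $D$ times their total increase.

By (11), every decreasing path of $j$ closes by time $z_j$. Also by (11), the total increase on the paths of $j$ closed by time $\theta$ is at most $\min\{v_j,\theta\}-\min\{z_j,\theta\}$. Indeed, if $p$ is the last increasing path among them, that increase is at most $\tau(p)-z_j$. Therefore

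$$\sum_{j:\,z_j\le\theta}(v_j^--z_j)\le D\sum_j\big(\min\{v_j,\theta\}-\min\{z_j,\theta\}\big).$$

Let $S_i$ denote the sum of the $i$ smallest entries of a vector, and take $\theta$ to be the $i$th smallest entry of $z$. Since $z\le v$ and $z\le v^-$, we get

$$S_i(v^-)-S_i(z)\le D\big(S_{i-1}(v)-S_{i-1}(z)\big).$$

Let $A_i$ be the sum of $S_i(v)-S_i(z)$ over iterations $2,\dots,t$. The differences $S_i(v)-S_i(v^-)$ telescope to at most $NU$, so $A_i\le NU+DA_{i-1}$, with $A_0=0$. Thus the total increase $A_k$ is at most $N^2UD^{k-1}$, for every $t$. The total decrease exceeds it by at most $NU$. Hence the sum of $\|f-g\|_1$ over all iterations is at most $3N^2UD^{k-1}$.

It now suffices to show that $f$ is weakly $\epsilon$-UMMF whenever $\|f-g\|_1\le\epsilon^2/(4N)$. In that case the paths with $r_q<1-\epsilon/4$ carry at most $\epsilon$ flow in total. No edge saturates before time $1/k$, so $v_i\ge1/N$ and $z_i\ge(1-\epsilon/4)v_i$ for all $i$. By (11), every other path $q\in P_i$ has

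$$\tau(q)\ge(1-\epsilon/4)z_i\ge v_i/(1+\epsilon).$$

Let $e$ be an edge whose saturation closes $p\in P_j$. All paths through $e$ close by time $\tau(p)\le v_j$. So all but $\epsilon\le\epsilon c(e)$ of the flow on $e$ belongs to commodities of value at most $(1+\epsilon)v_j$. $\square$

### 5.2. An Exponential Lower Bound

The Adaptive Waterfiller of Namyar et al. [2024], with exact waterfilling (their Algorithm 1) and unbounded demands, differs from IEWF in one respect. An open path keeps growing at the speed given by its original split when other paths of its commodity close.

**THEOREM 5.2.** *For every $h\ge2$ there is a network with $N=O(h)$, integer capacities $O(h)$, paths of length $O(1)$, and at most two paths per commodity, on which none of the first $2^h-2$ iterates of IEWF from uniform splits is weakly $\frac1{100}$-UMMF. The same holds for the Adaptive Waterfiller with exact waterfilling.*

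The network has three parts. A *clock* produces the number $1/(t+2)$ in iteration $t$. A *circuit* of single path commodities extracts the parity of $t$ from this number and amplifies it. The parity decides which of the two paths of a *follower* has more room, so the splits of the follower are always out of date. The exponential sensitivity of single path max-min fair rates was observed by Afek et al. [1996]. Repeated folding is a standard way to create many oscillations; see, for example, Telgarsky [2016].

PROOF. We specify a set of disjoint edges and the paths that cross each of them. Every path is then completed with private connecting edges of capacity $100R$, where $R=O(h)$ is defined below. No path will carry more than $31R$, so the connecting edges are never close to saturation. Fix an iteration $t\le2^h-2$, and let $\lambda=1/(t+2)\ge2^{-h}$.

*The clock.* The clock commodity has two paths $p$ and $q$, which share a unit edge. The path $p$ shares a second unit edge with a single path commodity, called gate $0$.

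Suppose that $p$ has split $1/(t+1)$, as it does for $t=1$. The second edge saturates at time $1-\lambda$, when $p$ carries $\lambda$. Then $q$ grows until the clock has value $1$. So the next split of $p$ is $1/(t+2)$. By induction, in both algorithms gate $0$ has value $1-\lambda$ in iteration $t$.

*Gates.* Each gate $i=0,1,2,\dots$ is a single path commodity. It has an integer *range* $R_i\ge1$, a *signal* $g_i\in[0,R_i]$, and an *offset* $o_i=\sum_{m<i}R_m$. We set $R_0=1$ and $g_0=1-\lambda$. For $i\ge1$, the signal $g_i$ is the minimum of one or two expressions of the form

$$b-\sum_{m\in I}g_m,$$

where $b\ge0$ is an integer and $I$ is a set of at most three earlier gates. For each expression we create an edge of capacity $o_i+b+\sum_{m\in I}o_m$, shared by gate $i$ and the gates of $I$.

We claim that gate $i$ stops at time $o_i+g_i$. These times are nondecreasing in $i$. Under this schedule, the load of an edge created for gate $i$ increases strictly until time $o_i+g_i$ and is constant afterwards. Its final load is at most its capacity, with equality for a minimizing expression. So no such edge saturates before all its users are due to stop, and one of them stops gate $i$ on time. The schedule is therefore the one that waterfilling produces.

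To use a signal $g_m$ with a plus sign, we insert a fresh gate with signal $R_m-g_m$ and range $R_m$. For a coefficient of $2$ we insert two such gates.

*The circuit.* Using gates of range $1$, compute $r_0=1-g_0$ and $r_{i+1}=\min\{2r_i,1\}$ for $0\le i<h$. Then $r_i=\min\{2^i\lambda,1\}$ and $r_h=1$. Next compute

$$s_h=1,\qquad s_i=\min\{s_{i+1},\,2r_i-s_{i+1}\}\quad(i=h-1,\dots,0).$$

By downward induction, $0\le s_i\le r_i$. If $r_i=1$, then $s_i=s_{i+1}$. Otherwise $2r_i$ is an even multiple of $\lambda$. Hence every $s_i/\lambda$ is an integer with the parity of $t+2$, and so $s_0=\lambda B$, where $B=t\bmod2$. Applying $s\mapsto\min\{2s,1\}$ another $h$ times produces the signal $B$.

So far we have used $O(h)$ gates. Let $R$ be the least power of two that is at least their number. We double the signal $\log_2R$ more times, doubling the range as well, and obtain a gate with signal $RB$. A last gate has signal $R(1-B)$.

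A doubling from range $R'$ uses gates of ranges $R'$, $R'$, and $2R'$. So all the ranges sum to at most $R+4R+R=6R$, and all gates stop by time $6R$. Each gate lies on $O(1)$ edges, and all capacities are positive integers of size $O(R)$. The construction does not depend on $t$.

*The follower.* For each of the last two gates, add to its path an edge whose capacity is the offset of that gate plus $31R$. This capacity is at most $37R$. The follower $X$ has two paths, one through each new edge. Each new edge also carries a single path *competitor* of its own.

Until time $6R$ the new edges carry at most $18R$, so they do not disturb the gates. Measure flow in units of $R$ from now on. After subtracting the flow of the gates, one new edge has capacity $30$ and the other has capacity $31$. Call them *narrow* and *wide*. Their roles are exchanged in every iteration.

Let $\mu$ be the split of $X$ on the narrow edge. Initially $\mu=1/2$. As long as $\mu\ge1/2$, the narrow edge saturates first, at time $\tau=30/(1+\mu)\le20$. Its competitor has value $\tau$, and $X$ sends $30-\tau\ge10$ through it. We show that $\mu\ge1/2$ persists and that $X$ has value above $20.2$.

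*Case 1: IEWF.* Suppose that $\mu\in[1/2,31/59]$, so $\tau\in[59/3,20]$. The wide edge saturates at a time $\tau'$, which is the value of both $X$ and the second competitor. Adding the two capacities gives $\tau+2\tau'=61$, so $\tau'\in[41/2,62/3]$. The next value of $\mu$ is

$$(31-\tau')/\tau'\in[1/2,21/41]\subseteq[1/2,31/59].$$

*Case 2: Adaptive Waterfiller.* Suppose that $\mu\in[1/2,31/61]$. Then $X$ sends $30\mu/(1+\mu)$ through the narrow edge and $31(1-\mu)/(2-\mu)$ through the wide one. Its value is at least $10+930/91>20.2$. The ratio of the wide flow to the narrow flow is

$$\frac{31}{30}\cdot\frac{1-\mu}{\mu}\cdot\frac{1+\mu}{2-\mu}.$$

This is at least $1$, because $(1-\mu)/\mu\ge30/31$ and $1+\mu\ge2-\mu$. It is at most $31/30$, because $1-\mu^2\le2\mu-\mu^2$. So the next value of $\mu$ again lies in $[1/2,31/61]$.

In both cases the value of $X$ is more than $1.01$ times that of the narrow competitor, and $X$ occupies more than a quarter of the narrow edge. All other edges of this competitor are connecting edges. Its path therefore violates the weak $\frac1{100}$-UMMF condition in every iteration $t\le2^h-2$. $\square$

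Theorems 5.1 and 5.2 together determine the worst case of IEWF from uniform splits. For path lengths bounded by a sufficiently large constant, and $N$ and $U$ polynomial in $k$, it takes $2^{\Theta(k)}$ iterations to reach a weakly $\frac1{100}$-UMMF flow.
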